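# THE FRONT DOOR WITH CONFOUNDED MEDIATORS: GENERIC IDENTIFICATION UNDER PAIRWISE FINITE-STATE CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## Abstract

The front-door theorem computes the effect of a treatment from a mediator that is free of hidden confounding. This paper shows that mediators may be confounded, with no proxies measured, when the hidden variables are independent, act on two observed variables each, and have known finite numbers of states.

We first add a mediator–outcome confounder to the front-door network and derive a corrected formula, valid under three observable rank conditions. We then turn to general networks. Call an arrow a *bow* if its two ends share a confounder. Suppose that the tail of every bow has a parent that is not a parent of its head, and that the observed variables have sufficiently many states, as given by an explicit bound. Then, in almost every model, a causal effect is identified provided that each bow leading from a treatment toward the outcome passes a counting test. The test is also necessary when no treatment is the tail of two bows. In particular, under these assumptions, all effects in a network without bows are identified in almost every model.

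Finally, we show that the conditions on bows and on numbers of states are needed only in those parts of the network where nonparametric identification fails. In this form the result contains the identifiability assertion of the front-door theorem for positive distributions.

## 1 Introduction

Theorem 5.2 of [Pearl 1995] shows that the effect of $X$ on $Y$ can be recovered in spite of a hidden common cause. If $Z$ transmits the whole effect, is not itself confounded with $X$ or $Y$, and satisfies $P(x,z)>0$, then

$$P(y\mid set(x))=\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)P(x'). \tag{1}$$

The requirement that the mediator be unconfounded is often hard to defend. A hidden trait that governs how much tar the lungs retain may well affect cancer by other routes.

When nothing is known about the hidden variables, the reach of this method is fully understood. The conditions for Eq. (1) were weakened in [Wu & Robeva 2026], made necessary and sufficient in [Freni et al. 2026], and studied algorithmically in [van der Zander et al. 2026]. For identification by any formula, the algorithm of [Tian & Pearl 2003] is complete [Huang & Valtorta 2006, Shpitser & Pearl 2006]. Further progress therefore requires some further assumption.

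The assumption studied here is that each confounder joins two observed variables and has a known number of states. We impose no linearity or monotonicity, and we allow a set of exceptional models of measure zero. Our aim is to show that the obstruction to identification then becomes local. Without bounds on the confounders, the effect of a variable $X$ on all the others is identifiable exactly when no *path* of confounders joins $X$ to one of its children [Tian & Pearl 2002]. With such bounds, it suffices that no *single* confounder do so, provided that the observed variables have enough states and every confounded arrow has an instrument (Definition 4.1).

Section 2 reviews the required background. Section 3 corrects Eq. (1) for a confounded mediator. Section 4 describes the models that can share an observed distribution, and Section 5 derives the main theorem from this description. Section 6 gives examples and states the limits of the result. Two genericity arguments are placed in the appendices.

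## 2 Causal Networks and Identification: A Review

Let $\Gamma$ be a directed acyclic graph on a set $V$ of observed variables, supplemented with at most one bidirected edge between any two nodes. We call directed edges *arrows* and reserve the word *edge* for bidirected ones. Fix a topological order $\prec$, and write $v^+=\{v\}\cup pa(v)$.

Each variable $v$ has $n_v\ge2$ states, and $\omega$ denotes a configuration of $V$. Each edge $e$ carries a confounder $U_e$ with $k_e\ge 2$ states, whose children are the two ends of $e$. The confounders are mutually independent. A *model* consists of their distributions $p_e$ and of conditional probabilities

$$K_v(\omega)=P\big(\omega_v\mid \omega_{pa(v)},(U_e)_{e\ni v}\big),$$

which we regard as functions of the confounders. For $S\subseteq V$ put

$$Q[S](\omega)=E\prod_{v\in S}K_v(\omega). \tag{2}$$

The observed distribution is $P=Q[V]$. Summing $Q[S]$ over the last variable $v$ of $S$ gives $Q[S\setminus\{v\}]$.

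Let $X$ and $Y$ be disjoint sets of variables. Let $D$ consist of $Y$ and all nodes from which a directed path avoiding $X$ leads to $Y$. The *districts* of a set are its connected components under the edges that have both ends in it. With $\omega_X=x$ and $\omega_Y=y$,

$$P(y\mid set(x))=\sum_{\omega_{D\setminus Y}}Q[D](\omega),\qquad Q[D]=\prod_{C\text{ district of }D}Q[C]. \tag{3}$$

The *hull* of a district $C$ of $D$ is obtained from $V$ by repeating two operations until neither changes the current set:

1. Keep only $C$ and its ancestors in the subgraph induced by the current set.
2. Keep only the district of the current set that contains $C$.

We use two known facts, which concern positive $P$ and confounders of unrestricted size. First, if $H$ is the hull of $C$, then $Q[H]$ is a function of $P$ [Tian & Pearl 2003]. Second, the effect of $X$ on $Y$ is identifiable if and only if every district of $D$ equals its hull [Huang & Valtorta 2006, Shpitser & Pearl 2006].

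**Definition 2.1** The effect of $X$ on $Y$ is *identified at* a model $M$ if every model with the same graph, the same $P$, and at most $k_e$ states for each $U_e$ gives the same $P(y\mid set(x))$ for all $x,y$. A statement holds for *almost every* model if it holds outside the zero set of a polynomial in the parameters that does not vanish on all models.

Such a zero set has Lebesgue measure zero. We shall repeatedly use a standard observation (see, e.g., [Allman et al. 2009]). If a matrix with polynomial or rational entries has rank $r$ at one model, then some $r\times r$ minor is not identically zero, so the rank is at least $r$ at almost every model.

## 3 A Front-door Formula for a Confounded Mediator

Consider the network

$$X\to Z\to Y,\qquad X\leftrightarrow Y,\qquad Z\leftrightarrow Y. \tag{4}$$

Let the first confounder $U_1$ have at most $k$ states, let the second confounder $U_2$ have at most $l$, and assume $P(x,z)>0$. The hull of $\{Z,Y\}$ is the whole network, so the effect is not identifiable without these bounds.

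Write $\nu(u_1\mid x)$ and $\mu(u_2\mid x,z)$ for the posterior distributions of the confounders. They are independent given $X$ and $Z$. Hence, if we define

$$\Lambda_{yz}(x',x)=\sum_{u_1,u_2}\nu(u_1\mid x')\,\mu(u_2\mid x,z)\,P(y\mid z,u_1,u_2), \tag{5}$$

then $\Lambda_{yz}(x,x)=P(y\mid x,z)$. Moreover, $P(u_1)=\sum_{x'}\nu(u_1\mid x')P(x')$ and $P(u_2)P(z\mid x,u_2)=P(z\mid x)\mu(u_2\mid x,z)$. Substituting in Eq. (3) gives

$$P(y\mid set(x))=\sum_zP(z\mid x)\sum_{x'}\Lambda_{yz}(x',x)P(x'). \tag{6}$$

For $l=1$ we have $\Lambda_{yz}(x',x)=P(y\mid x',z)$, and Eq. (6) is Eq. (1). In general, we must reconstruct $\Lambda_{yz}$ from its diagonal.

Define the following spaces of functions of $x$, all computable from $P$:

$$\mathcal W_z=\operatorname{span}_y P(y\mid\cdot,z),\qquad \mathcal A=\bigcap_z\mathcal W_z,\qquad \mathcal B_z=\{b: b\mathcal A\subseteq\mathcal W_z\}.$$

Products of functions are taken pointwise. Suppose that, for every $z$,

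$$\dim\mathcal W_z=kl,\qquad \dim\mathcal A=k,\qquad\dim\mathcal B_z=l. \tag{7}$$

Let $\mathcal A^\circ$ be the span of the functions $\nu(u_1\mid\cdot)$, and $\mathcal B_z^\circ$ the span of the functions $\mu(u_2\mid\cdot,z)$. By Eq. (5), $\mathcal W_z$ lies in the image of the multiplication map on $\mathcal A^\circ\otimes\mathcal B^\circ_z$, a space of dimension at most $kl$. The first condition in (7) forces this map to be a bijection onto $\mathcal W_z$, with $\dim\mathcal A^\circ=k$ and $\dim\mathcal B_z^\circ=l$.

Since $1\in\mathcal B_z^\circ$, we get $\mathcal A^\circ\subseteq\mathcal A$, and the second condition gives equality. Then $\mathcal B_z^\circ\subseteq\mathcal B_z$, and the third condition gives equality. This proves the first assertion below. The second is proved in Appendix I.

**Theorem 3.1** *In network (4), let the confounders have at most $k$ and $l$ states, and suppose that $P(x,z)>0$ and (7) hold. Then the effect of $X$ on $Y$ is given by Eq. (6), where $\Lambda_{yz}$ is the unique element of $\mathcal A\otimes\mathcal B_z$ whose diagonal is $P(y\mid\cdot,z)$. If $n_X\ge3(k+1)l$, $n_Z\ge2$ and $n_Y\ge kl$, then (7) holds for almost every model with $k$ and $l$ hidden states.*

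## 4 Transformations Between Equivalent Models

### 4.1 Changes of basis along the edges

Section 3 recovered a space of functions for each confounder, without recovering the confounder itself. We now do the same in a general network.

Let $M$ be a model with positive parameters. Let $\mathcal F_e$ be the space of real functions of $U_e$, with inner product $\langle f,g\rangle=E[fg]$. Functions of several confounders are identified with tensors. If $T$ is such a tensor and $f\in\mathcal F_e$, then $\langle T,f\rangle$ denotes the result of multiplying by $f$ and averaging over $U_e$.

An edge is *in* a set $A$ if both its ends are. For $v\in A$, let $E_A(v)$ be the set of edges in $A$ that meet $v$. Let $K_v^A$ be $K_v$ averaged over all other confounders, so that $K^A_v(\omega)\in\bigotimes_{e\in E_A(v)}\mathcal F_e$.

Primes refer to a second model $M'$, from which hidden states of probability zero have been discarded. Suppose that each edge $e=\{s,w\}$ in $A$, with $s\prec w$, is given an invertible linear map $L_e:\mathcal F'_e\to\mathcal F_e$. Put

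$$G_{e,s}=L_e^*,\qquad G_{e,w}=L_e^{-1},\qquad G_v^A=\bigotimes_{e\in E_A(v)}G_{e,v},$$

where $L_e^*$ is the adjoint. Then $\langle G_{e,s}f,G_{e,w}g\rangle'=\langle f,g\rangle$. Since each confounder has two children, it follows that

$$E'\prod_{v\in A}G_v^AT_v=E\prod_{v\in A}T_v \tag{8}$$

for all tensors $T_v\in\bigotimes_{e\in E_A(v)}\mathcal F_e$. Thus changes of basis are invisible in the data. We shall show that, in the following situation, they are the only ambiguity.

**Definition 4.1** An edge $\{s,w\}$ is a *bow* with *tail* $s$ if $\Gamma$ also contains the arrow $s\to w$. An *instrument* for this bow is a parent of $s$ that is not a parent of $w$. A set $H\subseteq V$ is *rich* if an instrument can be chosen for every bow in $H$ so that

$$n_p\ \ge\prod_{v\in J(p)}\ \prod_{e\in E_H(v)}(k_e+1)\qquad\text{for all }p\in V. \tag{9}$$

Here $J(p)$ consists of $p$ itself, if $p\in H$, and of the tails of the bows for which $p$ was chosen.

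An instrument in this sense may be confounded with $w$ and may affect $w$ indirectly. If $H$ has no bows, Eq. (9) merely says that $n_v\ge\prod_{e\in E_H(v)}(k_e+1)$ for $v\in H$.

**Theorem 4.2** *Let $H$ be rich. For almost every model $M$ the following holds. Suppose that $M'$ satisfies $Q'[H]=Q[H]$ and has at most $k_e$ states on each edge $e$ in $H$. Then for each edge $e=\{s,w\}$ in $H$ there are invertible maps $L_e(\omega):\mathcal F_e'\to\mathcal F_e$, depending only on $\omega_{s^+\cap w^+}$, such that $L_e1=1$ and*

$$K_v'^{\,H}=G_v^HK_v^H\qquad\text{for all }v\in H. \tag{10}$$

*The confounders of $M'$ on the other edges are unrestricted.*

### 4.2 Three rank conditions

Fix $w\in H$. Let $A$ be the set of its predecessors in $H$, and let $B=A\cup\{w\}$. Let $s_1\prec\dots\prec s_d$ be the nodes of $A$ joined to $w$ by edges, and call these edges $e_1,\dots,e_d$. For $h\in\mathcal F=\mathcal F_{e_1}\otimes\dots\otimes\mathcal F_{e_d}$ define

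$$\Phi_h(\omega)=E\Big[h\prod_{v\in A}K_v(\omega)\Big].$$

This function does not depend on $\omega_w$, and

$$Q[B](\omega)=\Phi_{h}(\omega)\quad\text{for }h=K_w^B(\omega). \tag{11}$$

The *slice* $\pi$ is the set of configurations with $\omega_{pa(w)}=\pi$. Let $\mathcal W_\pi$ be the space of restrictions of the functions $\Phi_h$ to this slice.

For $1\le j\le d$ and $s=s_j$, a *trial table* is any function $T$ of $\omega_{s^+}$ with values in $\bigotimes_{e\in E_A(s)}\mathcal F_e$. For $h\in\mathcal F_{e_1}\otimes\dots\otimes\mathcal F_{e_{j-1}}$ put

$$\Psi_{T,h}(\omega)=E\Big[h\,T(\omega)\prod_{v\in A\setminus\{s\}}K_v(\omega)\Big].$$

Call $T$ *admissible* if, for all such $h$ and all $\pi$, the restriction of $\Psi_{T,h}$ to the slice $\pi$ lies in $\mathcal W_\pi$.

**Lemma 4.3** *If $H$ is rich, almost every model satisfies the following for every $w\in H$.*

- **(R1)** *On each slice, the tensors $K_w^B(\omega)$ span $\mathcal F$.*
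- **(R2)** *On each slice, the map $h\mapsto\Phi_h$ is injective.*
- **(R3)** *For each $j$, every admissible trial table has the form $T=\langle K_{s_j}^B,g\rangle$, where $g(\omega)\in\mathcal F_{e_j}$ depends only on $\omega_{s_j^+\cap w^+}$.*

The proof is in Appendix II. The function $g$ in (R3) is constant on each slice and satisfies $\Psi_{T,1}=\Phi_g$. It is therefore unique, by (R2).

### 4.3 Proof of Theorem 4.2

Assume (R1)–(R3). We prove Eq. (10) for successive initial segments of $H$, beginning with the empty one. Suppose that it holds with $A$ in place of $H$. We extend it to $B=A\cup\{w\}$.

Summing over later variables gives $Q'[B]=Q[B]$. By Eq. (11) and (R1), $\mathcal W_\pi$ is spanned by the functions obtained from $Q[B]$ by fixing the value of $w$. Hence $\mathcal W_\pi\subseteq\mathcal W'_\pi$. By (R2),

$$\dim\mathcal W_\pi=\dim\mathcal F\ge\dim\mathcal F'\ge\dim\mathcal W'_\pi .$$

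Consequently $\mathcal W'_\pi=\mathcal W_\pi$, the map $h'\mapsto\Phi'_{h'}$ is injective on each slice, and $\dim\mathcal F'_{e_j}=k_{e_j}$ for every $j$.

We now construct $L_{e_1},\dots,L_{e_d}$ in turn. Each will be invertible, fix the constant $1$, depend only on the permitted variables, and satisfy

$$\langle K'^{\,B}_{s_j},f\rangle'=G^A_{s_j}\langle K^B_{s_j},L_{e_j}f\rangle\qquad\text{for all }f\in\mathcal F'_{e_j}. \tag{12}$$

Suppose this has been done for the indices below $j$. Put $s=s_j$ and $L_{<j}=L_{e_1}\otimes\dots\otimes L_{e_{j-1}}$. For $f\in\mathcal F'_{e_j}$ let

$$T_f=(G_s^A)^{-1}\langle K'^{\,B}_s,f\rangle'.$$

This is a trial table, because $G_s^A$ depends only on $\omega_{s^+}$. For every $h'\in\mathcal F'_{e_1}\otimes\dots\otimes\mathcal F'_{e_{j-1}}$ we have

$$\Phi'_{h'\otimes f}=\Psi_{T_f,\,L_{<j}h'}. \tag{13}$$

To see this, take $h'=f_1\otimes\dots\otimes f_{j-1}$ and first average over the confounders of edges not in $A$, each of which has at most one child in $A$. The factor at $s_i$ becomes $G^A_{s_i}\langle K^B_{s_i},L_{e_i}f_i\rangle$ for $i<j$. The factor at $s$ becomes $G_s^AT_f$. Every other factor becomes $K'^{\,A}_v=G_v^AK_v^A$. Eq. (8) and linearity now give Eq. (13).

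On each slice, $L_{<j}$ is a fixed bijection, and the left side of Eq. (13) lies in $\mathcal W'_\pi=\mathcal W_\pi$. Thus $T_f$ is admissible. Define $L_{e_j}f$ to be the function $g$ supplied by (R3). Uniqueness makes $L_{e_j}$ linear, and Eq. (12) holds. Since $T_1=K_s^A$, we have $L_{e_j}1=1$.

If $L_{e_j}(\omega)f=0$, then Eq. (13) with $h'=1$ shows that $\Phi'_f$ vanishes on the slice of $\omega$, whence $f=0$. The two spaces have equal dimension, so $L_{e_j}(\omega)$ is invertible.

When all $d$ maps have been constructed, Eq. (12) says that $K'^{\,B}_{s_j}=G^B_{s_j}K^B_{s_j}$. Nothing changes at the other nodes of $A$. The computation that gave Eq. (13) also gives $\Phi'_{h'}=\Phi_{Lh'}$ for all $h'\in\mathcal F'$, where $L=\bigotimes_jL_{e_j}$. By Eq. (11) and (R2), the equality $Q'[B]=Q[B]$ then forces $LK'^{\,B}_w=K_w^B$. This is Eq. (10) at $w$, and the induction is complete. ∎

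## 5 Eliminating Finite Confounding

### 5.1 The bow criterion

An intervention may remove one end of an edge from the product (2). The change of basis on that edge then no longer cancels automatically. Call $L_e$ *mean-preserving* if $E[L_e(\omega)f]=E'[f]$ for all $f$ and $\omega$, or equivalently if $L_e^*1=1$. We shall see that mean-preserving maps do no harm, and that only a bow can fail to have this property.

Let $e$ be a bow $s\to w$ in $H$, and put $I=pa(s)\setminus pa(w)$. Define

$$m_H(e)=\prod_{p\in I}n_p\prod_{\substack{e'\in E_H(s)\\ e'\text{ not a bow with tail }s}}k_{e'},\qquad\quad \bar m(e)=\prod_{p\in I}n_p\prod_{e'\ni s,\ e'\ne e}k_{e'}. \tag{14}$$

Both numbers count joint states of inputs that enter $s$ but not $w$. They will be compared with the dimension $k_e(n_s-1)$ of the affine space

$$\mathcal R=\Big\{r:\ \sum_\sigma r(\sigma,u)=p_e(u)\text{ for all }u\Big\},$$

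where $\sigma$ ranges over the states of $s$ and $u$ over those of $U_e$. This space does not contain the origin. For each state $\sigma_0$ it contains the array $r_{\sigma_0}(\sigma,u)=p_e(u)\mathbf 1[\sigma=\sigma_0]$, which describes the intervention $set(s=\sigma_0)$.

**Lemma 5.1** *Let $H$ be rich and $S\subseteq H$. Suppose that $m_H(e)>k_e(n_s-1)$ for every bow $e:s\to w$ with $s\in H\setminus S$ and $w\in S$. Then, for almost every $M$, every $M'$ as in Theorem 4.2 satisfies $Q'[S]=Q[S]$.*

**Proof.** Take the maps of Theorem 4.2. From $L_e1=1$ we obtain

$$E'[L_e^*f]=E[f],\qquad L_e^{-1}1=1. \tag{15}$$

First let $e=\{s,w\}$, with $s\prec w$, be an edge in $H$ that is not a bow. In Eq. (10) for $s$, average over all other edges whose earlier end is $s$. By Eq. (15), their maps disappear. None of the remaining maps depends on $\omega_s$. Summing over $\omega_s$ therefore gives $1=(L_e^*1)\otimes1$, so $L_e$ is mean-preserving.

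Next let $e:s\to w$ be one of the bows in the statement. Let $\bar K_s$ be $K_s^H$ averaged over the other bows with tail $s$, and average Eq. (10) in the same way. The maps on the remaining edges other than $e$ are invertible, do not depend on $\omega_s$, and fix $1$. Pair the equation with $f\in\mathcal F_e'$, sum over $\omega_s$, and invert those maps. The result is

$$\sum_{\omega_s}\big\langle\bar K_s(\omega),L_e(\omega)f\big\rangle=E'[f], \tag{16}$$

for all states of $pa(s)$ and of the remaining confounders.

Fix the state $c$ of $pa(s)\cap pa(w)$. As $\omega_I$ and the remaining confounders vary, the arrays $p_e(u)\bar K_s(\sigma\mid c,\omega_I,u,\dots)$ form $m_H(e)$ points of $\mathcal R$. They can be chosen independently in a relatively open subset of $\mathcal R$. Since $m_H(e)>\dim\mathcal R$, they affinely span $\mathcal R$ in almost every model.

The map $L_e$ depends only on $(\sigma,c)$. By Eq. (16), the linear functional

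$$r\mapsto\sum_{\sigma,u}r(\sigma,u)\,\big(L_e(\sigma,c)f\big)(u)$$

equals $E'[f]$ at all these points, and hence throughout $\mathcal R$. Evaluating it at each $r_{\sigma_0}$ shows that $L_e$ is mean-preserving.

Finally, substitute Eq. (10) in $Q'[S]=E'\prod_{v\in S}K'^{\,H}_v$. On an edge with both ends in $S$, the two maps cancel. If only the earlier end lies in $S$, the map disappears by Eq. (15). If only the later end lies in $S$, we have just shown that $L_e$ is mean-preserving, so $E'[L_e^{-1}f]=E[f]$ and the map again disappears. Thus $Q'[S]=Q[S]$. ∎

Call a bow $s\to w$ *critical* for the effect of $X$ on $Y$ if $s\in X$ and $w\in D$.

**Lemma 5.2** *In any network, if some critical bow satisfies $\bar m(e)\le k_e(n_s-1)$, then at almost every model the effect of $X$ on $Y$ is not identified.*

**Proof.** Fix $x$, and fix a state $c$ of $pa(s)\cap pa(w)$ that is consistent with $x$. As $\omega_I$ and all the other confounders of $s$ vary, the arrays $p_e(u)K_s(\sigma\mid c,\omega_I,u,\dots)$ form $\bar m(e)$ points of $\mathcal R$. Since $\bar m(e)\le\dim\mathcal R$, these points together with $r_{x_s}$ are linearly independent in almost every model. Choose an array $\gamma(\sigma,u)$ whose dot product is $0$ with each of these points and $1$ with $r_{x_s}$.

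Define $g(\omega)\in\mathcal F_e$ to be $\gamma(\omega_s,\cdot)$ when the common parents are in state $c$, and $0$ otherwise. Let $\lambda\in\mathcal F_e$ be given by $\langle\lambda,f\rangle=f(1)-f(2)$, and put

$$Lf=f+\epsilon\langle\lambda,f\rangle g,\qquad\text{so that}\qquad L^*f=f+\epsilon\langle g,f\rangle\lambda .$$

Replace $K_s$ by $L^*K_s$ and $K_w$ by $L^{-1}K_w$. The new tables depend on the proper parents, and they are positive for small $\epsilon$. The first sums to one by the choice of $\gamma$. The second sums to one because $L1=1$ and $L$ does not depend on $\omega_w$. We thus obtain a model, and by Eq. (8) it has the same $P$.

Since $s\notin D$, the confounder $U_e$ enters Eq. (3) only through $w$. Also $E[\gamma(x_s,U_e)]=1$. The derivative of $P(y\mid set(x))$ at $\epsilon=0$ is therefore

$$P(y,c\mid set(x),U_e=2)-P(y,c\mid set(x),U_e=1).$$

This is a polynomial in the parameters, and for some $y$ it is not identically zero. Indeed, let $w$ record whether $U_e=1$, let the nodes on a directed path in $D$ from $w$ to $Y$ copy this bit, and let all other variables be constants consistent with $c$. Hence, at almost every model, the effect varies with $\epsilon$ while $P$ does not. ∎

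A parent of a node of $D$ lies in $D$ or in $X$. The bows entering $D$ from outside are therefore exactly the critical ones. Applying Lemma 5.1 with $H=V$ and $S=D$, and then Lemma 5.2, we obtain the main result.

**Theorem 5.3** (*bow criterion*) *Let the confounders be independent and pairwise, with $k_e$ states, and let $V$ be rich.*

1. *If every critical bow satisfies $m_V(e)>k_e(n_s-1)$, the effect of $X$ on $Y$ is identified at almost every model. In particular, this holds if no treatment shares a confounder with one of its children.*
2. *If some critical bow satisfies $\bar m(e)\le k_e(n_s-1)$, then at almost every model the effect is not identified.*

*If no treatment is the tail of two bows, then $m_V=\bar m$ on critical bows, and the condition in part 1 is necessary and sufficient.*

**Corollary 5.4** *Fix $\Gamma$ and the numbers $k_e$.*

1. *If $\Gamma$ has no bows and $n_v\ge\prod_{e\ni v}(k_e+1)$ for all $v$, then all effects are identified at almost every model.*
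2. *There are arbitrarily large sizes $(n_v)$ for which all effects are identified at almost every model if and only if every bow has an instrument.*

**Proof.** Part 1 is immediate. For part 2, suppose that every bow has an instrument. Choose the sizes in reverse topological order. Take $n_p$ as large as desired, satisfying Eq. (9) and exceeding $k_en_s$ for every bow $e$ whose tail $s$ is a child of $p$. Then Theorem 5.3 applies to every effect.

Conversely, if a bow $s\to w$ has no instrument, then $\bar m(e)$ does not depend on the observed sizes. For large $n_s$, Lemma 5.2 applies to the effect of $s$ on $w$. ∎

### 5.2 Unrestricted confounders

The front-door theorem places no bound on its confounder. This freedom can be kept wherever nonparametric identification succeeds. Call a hull *proper* if it differs from the district that defines it.

**Theorem 5.5** *Let $\Gamma$ be any network. Suppose that, for each district $C$ of $D$ with a proper hull $H$, the set $H$ is rich and every bow in $H$ from $X$ into $C$ satisfies $m_H(e)>k_e(n_s-1)$. Then, for almost every $M$, the effect of $X$ on $Y$ is the same in every model $M'$ that has the same $P$ and at most $k_e$ states on each edge in a proper hull. The other confounders of $M'$ may have any number of states.*

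**Proof.** Almost every model has positive $P$, so $Q'[H]=Q[H]$ for every hull. This settles the districts that equal their hulls.

Let $H$ be a proper hull of $C$, and consider a bow from $H\setminus C$ into $C$. Its tail lies in $D\cup X$. It cannot lie in $D$, for it would then belong to the district $C$. Lemma 5.1 therefore applies and gives $Q'[C]=Q[C]$. The conclusion follows from Eq. (3). ∎

If no hull is proper, the hypotheses are empty and the proof uses only the positivity of $P$. This case covers every nonparametrically identifiable effect, and in particular every front-door effect. Every other application of Theorem 5.5 concerns an effect that is not nonparametrically identifiable.

### 5.3 Related Topics

The first part of Corollary 5.4 is a discrete counterpart of the theorem of [Brito & Pearl 2002], which states that linear models without bows are generically identifiable. The node-by-node plan of Section 4.3 is familiar from that setting.

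The closest work on finite confounders is [Allman et al. 2015], on generic identifiability in small networks with one hidden variable, and [Gordon et al. 2023], on a single confounder acting throughout a sparse network. Both recover the hidden variable by reduction to mixtures of product distributions. Our confounders have only two children and cannot in general be recovered, because of the changes of basis in Eq. (8).

Another approach uses measured proxies of the confounder [Kuroki & Pearl 2014, Miao et al. 2018]. It is applied to confounded front-door mediators in [Guo et al. 2026]. Theorem 3.1 also rests on rank conditions, but it uses no variables beyond $X$, $Z$ and $Y$.

The form of Theorem 4.2 is borrowed from the theory of tensor networks. There, injective networks that generate the same tensor are known to differ by changes of basis on their edges [Molnár et al. 2018]. That setting corresponds to a graph without arrows, in which each table can be probed separately. With arrows, changing one variable changes the tables of all its children. Condition (R3) is what overcomes this difficulty.

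## 6 Examples

### 6.1 Two confounded mediators

Consider the chain $X\to Z_1\to Z_2\to Y$ with a confounder on every nonadjacent pair:

$$X\leftrightarrow Y,\qquad X\leftrightarrow Z_2,\qquad Z_1\leftrightarrow Y.$$

The hull of $\{Z_1,Y\}$ is the whole network, so no nonparametric formula for the effect exists. There are, however, no bows. With binary confounders, Corollary 5.4 identifies the effect at almost every model once $X$ and $Y$ have at least nine states and each mediator has at least three.

### 6.2 An unrestricted treatment–outcome confounder

Consider

$$X\to Z_1\to Z_2\to Z_3\to Y,\qquad X\leftrightarrow Z_2,\qquad Z_1\leftrightarrow Z_2,\qquad X\leftrightarrow Y.$$

The only proper hull is $\{X,Z_1,Z_2\}$. Its one bow, $Z_1\to Z_2$, has instrument $X$ and is not critical. Let the first two confounders be binary, with $n_X,n_{Z_2}\ge9$ and $n_{Z_1}\ge3$. Theorem 5.5 then identifies the effect at almost every model, however many states the confounder of $X$ and $Y$ may have.

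### 6.3 Partial compliance

The compliance network of [Pearl 1995] is $Z\to X\to Y$ with $X\leftrightarrow Y$, where $Z$ is the assignment and $X$ the treatment received. Let the confounder have $k$ states, and let $n_X,n_Y\ge k+1$. By Theorem 5.3 and Lemma 5.2, the effect of $X$ on $Y$ is identified at almost every model if and only if

$$n_Z>k(n_X-1).$$

This inequality implies $n_Z\ge k+1$, so richness imposes no further condition.

### 6.4 Remarks

The exceptional models cannot be dispensed with. In network (4), let $U_1$ and $U_2$ be fair bits, and let $N$ be an independent bit with mean $1/4$. Put $X=U_1$ and $Z=X\oplus U_2$. The mechanisms $Y=N$ and $Y=N\oplus Z\oplus U_1\oplus U_2$ give the same positive distribution, yet $P(Y=1\mid set(x))$ is $1/4$ under the first and $1/2$ under the second. Splitting observed states at random gives the same example with larger state spaces.

The numbers $k_e$ must be correct. A model whose confounders have fewer states than assumed is exceptional, and the theorems promise nothing about it.

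We have not treated confounders with three or more children, or given a full criterion when a proper hull contains a bow without an instrument. When a treatment is the tail of several bows, a gap may remain between $m_V$ and $\bar m$. The sizes in Eq. (9) are sufficient and are not claimed to be minimal.

## 7 Conclusions

A confounded mediator need not close the front door. When confounders are pairwise and of known size, and the network is rich, almost every model is determined by its observed distribution up to changes of basis along the edges. These changes can alter a causal effect only at a bow that leaves a treatment. When each treatment has at most one such bow, a count of states decides whether they do. The sample size needed to exploit the underlying rank conditions remains to be studied.

## BIBLIOGRAPHY

Allman, E.S., Matias, C. and Rhodes, J.A. (2009) Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, **37**, 3099–3132.

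Allman, E.S., Rhodes, J.A., Stanghellini, E. and Valtorta, M. (2015) Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, **3**, 189–205.

Brito, C. and Pearl, J. (2002) A new identification condition for recursive models with correlated errors. *Structural Equation Modeling*, **9**, 459–474.

Freni, F., Henckel, L. and Weichwald, S. (2026) Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270.

Gordon, S.L., Mazaheri, B., Rabani, Y. and Schulman, L.J. (2023) Causal inference despite limited global confounding via mixture models. *Proceedings of the Conference on Causal Learning and Reasoning*.

Guo, H., Wen, B.Y. and Shpitser, I. (2026) Proximal identification and estimation in front-door causal structures with unobserved confounding of the mediator. arXiv:2607.10515.

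Huang, Y. and Valtorta, M. (2006) Identifiability in causal Bayesian networks: A sound and complete algorithm. *Proceedings of AAAI*.

Kuroki, M. and Pearl, J. (2014) Measurement bias and effect restoration in causal inference. *Biometrika*, **101**, 423–437.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E.J. (2018) Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, **105**, 987–993.

Molnár, A., Garre-Rubio, J., Pérez-García, D., Schuch, N. and Cirac, J.I. (2018) Normal projected entangled pair states generating the same state. *New Journal of Physics*, **20**, 113017.

Pearl, J. (1995) From Bayesian networks to causal networks. In *Mathematical Models for Handling Partial Knowledge in Artificial Intelligence*, Plenum, New York.

Shpitser, I. and Pearl, J. (2006) Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*, 1219–1226.

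Tian, J. and Pearl, J. (2002) A general identification condition for causal effects. *Proceedings of AAAI*, 567–573.

Tian, J. and Pearl, J. (2003) On the identification of causal effects. *Technical Report R-290-L*, UCLA Cognitive Systems Laboratory.

van der Zander, B., Mohammadi, E. and Liśkiewicz, M. (2026) Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion. arXiv:2612.29405.

Wu, C. and Robeva, E. (2026) Generalization of Pearl's front-door criterion. arXiv:2604.15288.

## Appendix I (Genericity of Eq. (7))

It suffices to establish three properties for almost every model:

- (a) $\dim\mathcal W_z=kl$ for all $z$.
- (b) $\{b:b\mathcal A^\circ\subseteq\mathcal W_z\}$ has dimension $l$ for all $z$.
- (c) $\dim(\mathcal W_1+\mathcal W_2)=2kl-k$.

Indeed, (a) and (c) give $\mathcal A=\mathcal A^\circ$, after which (b) is the last condition of (7). Property (a) says that certain matrices, rational in the parameters, have the largest possible rank. Where (a) holds, the products $\nu(u_1\mid\cdot)\mu(u_2\mid\cdot,z)$ are a basis of $\mathcal W_z$, and (b) and (c) are conditions of the same kind. We therefore need one model satisfying (a) and (b), and one satisfying (a) and (c).

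Put $q=(k+1)l$, and label the states of $X$ by distinct positive reals. Since $n_X\ge3q$, the monomials $x^t$ with $-q<t<2q$ are linearly independent on these states.

Let $X$ be uniform. For small $\epsilon>0$, take $\nu(i\mid x)=1/k+\epsilon x^i$ for $1\le i<k$, with the remaining probability on state $k$. Then $\mathcal A^\circ=\operatorname{span}\{1,x,\dots,x^{k-1}\}$. Take

$$P(z,U_2=j\mid x)=P(z\mid x)/l+\epsilon\,\theta_z\beta_j(x),$$

where the $\theta_z$ are nonzero and sum to zero, $\beta_j=x^{(k+1)j}$ for $1\le j<l$, and $\beta_l=-\sum_{j<l}\beta_j$. This makes $U_2$ uniform and independent of $X$, as the network requires. Let $Y$ reveal $(U_1,U_2)$. Then

$$\mathcal W_z=\mathcal A^\circ+\mathcal N/P(z\mid\cdot),\qquad \mathcal N=\operatorname{span}\{x^{i+(k+1)j}:0\le i<k,\ 1\le j<l\}.$$

First let $P(z\mid x)=1/n_Z$. Then $\mathcal W_z$ is spanned by the monomials whose exponents lie in $[0,q)$ and are not congruent to $k$ modulo $k+1$. This gives (a). Suppose that $b\mathcal A^\circ\subseteq\mathcal W_z$, so that in particular $b\in\mathcal W_z$. If $b$ contained a monomial with exponent of residue $r\in\{1,\dots,k-1\}$, then $bx^{k-r}$ would contain one of residue $k$. Hence $b$ contains only monomials of residue $0$, which gives (b).

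Next let

$$P(1\mid x)=\frac{2}{n_Z(1+x^q)},\qquad P(2\mid x)=\frac{2}{n_Z(1+x^{-q})},$$

and leave the other probabilities unchanged. Then $\mathcal W_1=\mathcal A^\circ+(1+x^q)\mathcal N$ and $\mathcal W_2=\mathcal A^\circ+(1+x^{-q})\mathcal N$. Comparing exponents above $q$ and below $0$ shows that the sum of $\mathcal A^\circ$, $(1+x^q)\mathcal N$ and $(1+x^{-q})\mathcal N$ is direct. This gives (a) and (c). ∎

## Appendix II (Proof of Lemma 4.3)

**Reduction to one model.** Conditions (R1) and (R2) say that certain polynomial matrices have full rank. For (R3), let $h$ run through a fixed basis, and consider the homogeneous linear system

$$\Psi_{T,h}=\Phi_{\alpha(\pi,h)}\quad\text{on every slice }\pi,$$

in the unknowns $T$ and $\alpha(\pi,h)\in\mathcal F$. Its coefficients are polynomial in the parameters.

Each function $g$ of the kind described in (R3) gives a solution $T=\langle K_{s_j}^B,g\rangle$, $\alpha=h\otimes g$, and distinct functions give distinct solutions. These solutions form a subspace whose dimension does not depend on the model. If there are no others, then (R3) holds. Conversely, (R2) and (R3) together imply that there are no others. It therefore suffices to exhibit one model satisfying (R1)–(R3).

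**The model.** Let all confounders be uniform. On a confounder with states $1,\dots,k$ define the positive functions

$$\tau_0=1,\qquad\tau_a(u)=\frac{k}{k+1}\big(1+\mathbf 1[u=a]\big),\quad a=1,\dots,k.$$

Each has mean one. The functions $\tau_1,\dots,\tau_k$ form a basis, and

$$\tau_0=\frac1k\sum_{a=1}^k\tau_a. \tag{17}$$

For $v\in H$ let $\mathcal C_v=\prod_{e\in E_H(v)}\mathbb Z_{k_e+1}$. By Eq. (9), we can map the states of each variable $p$ onto $\prod_{v\in J(p)}\mathcal C_v$. Denote the components of this map by $b_{p,v}(\omega_p)$. Define the *code* of $v$ by

$$a_v(\omega)=\sum_{p:\,v\in J(p)}b_{p,v}(\omega_p)\in\mathcal C_v.$$

It depends only on $\omega_{v^+}$, and it has one coordinate $a_{v,e}$ for each $e\in E_H(v)$. Put

$$K_v(\omega)=c_v(\omega_v)\prod_{e\in E_H(v)}\tau_{a_{v,e}}(U_e),$$

where $1/c_v(\omega_v)$ is $|\mathcal C_v|$ times the number of states of $v$ that have the same $b_{v,v}$ as $\omega_v$. Since $\sum_{a=0}^k\tau_a=k+1$, this table sums to one over $\omega_v$. The tables outside $H$ play no role.

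Any code $a_v$ can be set at will by changing $\omega_v$ alone, with all other codes held fixed. We also have the following property.

**(F)** *If $\{v,v'\}$ is an edge in $H$, there is a variable $p\in v^+\setminus v'^{+}$ such that $a_v$ can be set at will by changing $\omega_p$ alone, with all other codes held fixed.*

Take $p=v$ if $v$ is not a parent of $v'$. Otherwise take the chosen instrument of the bow $v\to v'$.

**Conditions (R1) and (R2).** Fix $w$, and write $t_i=a_{s_i,e_i}$. Varying $\omega_w$ makes $K_w^B$ run through positive multiples of all products of the $\tau$'s, which proves (R1). Next,

$$\Phi_h=Q[A]\,\langle h,\tau_{t_1}\otimes\dots\otimes\tau_{t_d}\rangle,\qquad Q[A]>0. \tag{18}$$

By (F), the vector $(t_1,\dots,t_d)$ takes every value on every slice. This proves (R2).

**Condition (R3).** Fix $j$, put $s=s_j$, and let $T$ be admissible. Define

$$\eta=\bigotimes_{e\in E_A(s)}\tau_{a_{s,e}},\qquad \xi=\bigotimes_{e=\{s,v\}\in E_A(s)}\tau_{a_{v,e}},\qquad \rho=\frac{\langle T,\xi\rangle}{c_s\langle\eta,\xi\rangle}.$$

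The function $\rho(\omega)$ depends only on $\omega_{s^+}$ and $\xi(\omega)$, and

$$\Psi_{T,h}=Q[A]\,\rho\,\langle h,\tau_{t_1}\otimes\dots\otimes\tau_{t_{j-1}}\rangle .$$

By Eq. (18), admissibility means that, on each slice, $\rho\,\langle h,\tau_{t_1}\otimes\dots\otimes\tau_{t_{j-1}}\rangle$ is a multilinear function of $\tau_{t_1},\dots,\tau_{t_d}$. Taking $h=1$ shows that $\rho$ itself is such a function. By Eq. (17), every such function has the *averaging property*: its value at $t_i=0$ is the mean of its values at $t_i=1,\dots,k_{e_i}$, the other arguments being fixed.

*Step 1. On a slice, $\rho$ does not depend on $t_i$ for $i<j$.* Fix the other arguments, and write $\rho(t)$ for the value at $t_i=t$. Apply the averaging property to $\rho(t)\langle h,\tau_t\rangle$ for every $h\in\mathcal F_{e_i}$. Together with Eq. (17), this gives $\sum_{t\ge1}(\rho(t)-\rho(0))\tau_t=0$. Hence $\rho(t)=\rho(0)$ for all $t$.

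*Step 2. On a slice, $\rho$ does not depend on $t_i$ for $i>j$.* Here $s_i\succ s$, so $s_i\notin s^+$. Changing $t_i$ through $\omega_{s_i}$, with all other code coordinates fixed, therefore leaves $\rho$ unchanged. If $s_i\notin pa(w)$, this change stays within the slice and we are done.

Otherwise let $p$ be the chosen instrument of $s_i\to w$, and put $k=k_{e_i}$. Take configurations $\omega^0,\dots,\omega^k$ in the given slice that differ only at $p$, have $t_i=0,\dots,k$ respectively, and share any prescribed values of the other $t$'s.

Given $t$, change $\omega_{s_i}$ in the same way in all of them, so as to subtract $t$ from $t_i$ modulo $k+1$ and leave all other code coordinates fixed. The new configurations again lie in a common slice, and their values of $\rho$ are unchanged. The averaging property on that slice shows that $\rho(\omega^t)$ is the mean of the other $k$ values. This holds for every $t$, so all $k+1$ values are equal.

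By Steps 1 and 2, $\rho=\langle g,\tau_{t_j}\rangle$ for some $g(\omega)\in\mathcal F_{e_j}$ that depends only on $\omega_{pa(w)}$. Equivalently,

$$\langle T,\xi\rangle=c_s\,\langle\eta\otimes\tau_{t_j},\ \xi\otimes g\rangle. \tag{19}$$

*Step 3. The function $g$ depends only on $\omega_{s^+}$.* For $\beta\in\prod_{e\in E_A(s)}\{1,\dots,k_e\}$ let $\tau_\beta=\bigotimes_e\tau_{\beta_e}$. These tensors form a basis, and their mean is $1$.

Fix $\omega$. Applying (F) to the neighbours of $s$ along $E_A(s)$, we find configurations $\omega^\beta$ and $\omega^\ast$ that agree with $\omega$ on $s^+$ and have $\xi=\tau_\beta$ and $\xi=1$, respectively.

Apply (F) to the edge $\{s,w\}$ to obtain a variable $p\in s^+\setminus w^+$ that controls $a_s$. Change $\omega_p$ in the same way in all these configurations, giving $a_s$ an arbitrary value and keeping the other codes fixed. In each configuration, $\xi$ and $g$ are unaffected. The quantities $T$, $c_s$, $\eta$ and $t_j$ remain common to all of them. Averaging Eq. (19) over $\beta$ and subtracting Eq. (19) at $\omega^\ast$, we obtain

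$$\Big\langle\eta\otimes\tau_{t_j},\ \sum_\beta\tau_\beta\otimes\big(g(\omega^\beta)-g(\omega^\ast)\big)\Big\rangle=0 .$$

As $a_s$ varies, the tensors $\eta\otimes\tau_{t_j}$ span their space. The sum therefore vanishes, and $g(\omega^\beta)=g(\omega^\ast)$ for every $\beta$. Since the $\tau_\beta$ form a basis, Eq. (19) now gives

$$T=c_s\,\langle\tau_{t_j},g(\omega^\ast)\rangle\,\eta, \tag{20}$$

both at $\omega_{s^+}$ and at each of its modifications at $p$.

Let $\tilde\omega$ be any configuration that agrees with $\omega$ on $s^+$. Apply Eqs. (19) and (20) to $\tilde\omega$ and to its modifications at $p$. Since $\langle\eta,\xi\rangle>0$, we get $\langle\tau_t,g(\tilde\omega)\rangle=\langle\tau_t,g(\omega^\ast)\rangle$ for all $t$. Hence $g(\tilde\omega)=g(\omega^\ast)$, as claimed.

Thus $g$ is a function of $\omega_{s^+}$ and also a function of $\omega_{pa(w)}$. The configurations form a product set, so $g$ depends only on $\omega_{s^+\cap w^+}$. Finally, $K_s^B=c_s\,\eta\otimes\tau_{t_j}$, so Eq. (20) reads $T=\langle K_s^B,g\rangle$. This proves (R3). ∎
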